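# A Sampling Threshold for Solving Robust Satisficing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing MDPs (RSMDPs) can be solved by a primal-dual algorithm with one dual block per state. Its practical variant updates only $M$ of the $S$ blocks in each iteration, chosen at random, and changes nothing else. This paper asks how small $M$ can be. The answer is $S/3$, up to an additive constant. If $M>S/3$, then under an explicit stepsize rule the method converges almost surely, at a geometric rate, on every feasible RSMDP. If $M\le (S-7)/3$, there is an RSMDP on which, for almost all admissible stepsizes, it almost surely fails to converge and loses its $\mathcal O(1/K)$ guarantee. The convergence analysis covers general convex-concave problems with bilinear coupling and any extrapolation weight $\omega\ge1$, for which the threshold becomes $S/(2\omega+1)$. From twice the threshold onward, we determine the exact range of stable stepsizes.

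## 1. Introduction

Robust satisficing (Long et al., 2023) lets a decision-maker specify a target instead of an ambiguity set. Ruan et al. (2023) bring this idea to Markov decision processes (MDPs). Their RSMDP looks for an occupancy measure that earns a target return and whose flow constraints deteriorate as slowly as possible when the transition kernel moves away from its estimate.

The model is large. With $S$ states and $A$ actions, its minimax form has $SA$ primal variables and about $S^3A$ dual variables, arranged in $S$ blocks. Ruan et al. solve it by the primal-dual algorithm (PDA) of Chambolle & Pock (2011; 2016), which has an $\mathcal O(1/K)$ guarantee after $K$ iterations. They then propose $\mathrm{PDA}_{\rm block}$, which updates only $M\ll S$ random dual blocks per iteration, and they report substantial speedups with $M=2$. They do not give a convergence theorem for this variant.

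How many blocks does $\mathrm{PDA}_{\rm block}$ need? One might expect any $M$ to work once the stepsizes are small, because the expected dual step is a scaled copy of the full one. This is not so. Sampling adds energy to the iteration and extrapolation removes it. Both effects have the same order in the stepsizes, so smaller steps do not change which one prevails. With $q=M/S$, the two effects have weights $1-q$ and $2q$, and they balance at $q=1/3$.

We make three contributions.

(*i*). We prove that $\mathrm{PDA}_{\rm block}$, without modification, converges whenever $M>S/3$. The result holds for general convex-concave problems with bilinear coupling, and the rate is geometric on RSMDPs (Theorem 3.1).

(*ii*). For every $S\ge 3M+7$, we construct an RSMDP on which the method fails almost surely, however small the stepsizes are, apart from a null set of stepsizes (Theorem 4.1).

(*iii*). We extend both results to any extrapolation weight $\omega\ge1$. When $(2\omega+1)M\ge 2S$, our stepsize condition is necessary and sufficient for mean-square stability over the general problem class (Proposition 3.2). For $\mathrm{PDA}_{\rm block}$ with $M\ge2S/3$, the tight constant is $2-2S/(3M)$.

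Section 2 recalls the model and the algorithm. Sections 3 and 4 treat the two sides of the threshold, and Section 5 concludes. All proofs are in Appendix A.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf e$ for the all-ones vector. For a convex function $f$, $\operatorname{prox}_f(x)$ is the minimizer of $f+\frac12|\cdot-x|^2$. All spaces are finite-dimensional.

### Related Work

**Stepsizes for deterministic PDA.** Let $\nu,\sigma$ be the stepsizes and $L$ the norm of the coupling matrix. The classical condition is $\nu\sigma L^2\le 1$. Banert et al. (2023) prove convergence under the tight condition $\nu\sigma L^2<4/(1+2\omega)$ for $\omega>1/2$, and Upadhyaya (2026) treats $0<\omega\le1/2$. Our condition reduces to that of Banert et al. when $M=S$. As in these works, our Lyapunov function contains function values and uses subgradient inequalities between consecutive iterates.

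**Randomized primal-dual methods.** Methods with established guarantees adjust the iteration to the sampling. Stochastic PDHG extrapolates the sampled blocks by the inverse sampling probability (Chambolle et al., 2018; Alacaoglu et al., 2022; Gutiérrez et al., 2022). With one uniformly sampled block, it allows a normalized stepsize product below $1/S$. Xiao & Liu (2026) sample on both the primal and the dual side.

The closest method is that of Dang & Lan (2014), whose iteration is ours with $M=1$ and $\omega=S$. Their Theorem 3 requires $\nu\sigma L^2\le 1/S^2$. For the same iteration, we obtain the tight bound $2(S+1)/(S(2S+1))$. None of these analyses covers $\omega=1$ with $M<S$.

**Random activation.** Combettes & Pesquet (2015) prove convergence of fixed-point iterations in which mutually orthogonal blocks are activated at random. Pesquet & Repetti (2014, Proposition 3.1 and Lemma 4.5) state an extension that would cover $\mathrm{PDA}_{\rm block}$ for every $M$. Their argument passes to a metric in which the blocks are no longer orthogonal. The statement in that generality is incompatible with Theorem 4.1, and we do not use it.

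## 2. Preliminaries

Consider an MDP with state set $\mathcal S$, rewards $r\in\mathbb R^{SA}_+$, discount factor $\gamma$, initial distribution $d>0$ and empirical kernel $\hat p$. Fix weights $w>0$ and a target $\tau$ no larger than the optimal return under $\hat p$. The RSMDP with the $L_\infty$-norm minimizes $w^\top k$ over $u\ge0$ and $k\ge0$, subject to $r^\top u\ge\tau$ and

$$\sum_a u_{s,a}-\gamma\sum_{i,a}p_{i,a,s}u_{i,a}-d_s\le k_s\|p-\hat p\|_\infty\quad\text{for all states } s\text{ and all kernels }p.$$

By Proposition 4.1 of Ruan et al. (2023), it is equivalent to

$$\min_{u\in\mathcal U}\ \max_{(\lambda_s,\theta^s)\in\mathcal V(w_s),\,s\in\mathcal S}\ \sum_{s}\Big(\lambda_s\big(\textstyle\sum_a u_{s,a}-d_s\big)-\gamma\sum_{i,a}\theta^s_{i,a,s}u_{i,a}\Big),\tag{1}$$

where $\mathcal U=\{u\ge0: r^\top u\ge\tau\}$ and

$$\mathcal V(w)=\Big\{(\lambda,\theta)\ge0:\ \|\theta-\lambda\hat p\|_\infty\le w,\ \ \textstyle\sum_j\theta_{i,a,j}=\lambda\ \ \forall (i,a)\Big\}.$$

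Problem (1) is a special case of

$$\min_x\max_y\ \Phi(x,y)=f(x)+\sum_{s\in\mathcal S}\big(\langle C_sx,y_s\rangle-g_s(y_s)\big),\tag{2}$$

where $f$ and the $g_s$ are proper, closed and convex. We assume that the set $\mathcal Z$ of saddle points is nonempty. In (1), we have $x=u$ and $y_s=(\lambda_s,\theta^s)$. The function $f$ is the indicator of $\mathcal U$, and $g_s$ is $d_s\lambda_s$ plus the indicator of $\mathcal V(w_s)$. Saddle points of (1) exist by linear programming duality.

**Algorithm 1** (Sampled PDA). Fix stepsizes $\nu,\sigma>0$, a weight $\omega\ge1$ and a feasible point $(x^0,y^0)$. For $k=0,1,\dots$:

1. Set $x^{k+1}=\operatorname{prox}_{\nu f}(x^k-\nu C^\top y^k)$, where $C$ stacks the $C_s$.
2. Draw an $M$-element set $\mathcal S^k\subseteq\mathcal S$ uniformly and independently of the past.
3. For $s\in\mathcal S^k$, set $y_s^{k+1}=\operatorname{prox}_{\sigma g_s}\big(y_s^k+\sigma C_s(x^{k+1}+\omega(x^{k+1}-x^k))\big)$. Leave the other blocks unchanged.

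$\mathrm{PDA}_{\rm block}$ is the case $\omega=1$. We write $\zeta^k=(x^k,y^k)$ and $\bar\zeta^K=\frac1K\sum_{k=1}^K\zeta^k$, and we define

$$\operatorname{Gap}\big((x,y);(x^\circ,y^\circ)\big)=\Phi(x,y^\circ)-\Phi(x^\circ,y).$$

Let $L=\|C\|$. For $M=S$, $\omega=1$ and $\nu\sigma L^2\le1$, the guarantee of Ruan et al. (2023, Theorem 4.2) is that $\operatorname{Gap}(\bar\zeta^K;\zeta^\circ)\le\mathcal O(1/K)$ for every feasible $\zeta^\circ$.

Let $q=M/S$, and let $J$ be the orthogonal projector onto the sampled blocks, so that $\mathbb EJ=qI$. Define

$$L_M^2=\|\mathbb E[JCC^\top J]\|/q.$$

Since $q^2|C^\top z|^2\le\mathbb E|C^\top Jz|^2\le qL^2|z|^2$, we have $qL^2\le L_M^2\le L^2$. The matrix $\mathbb E[JCC^\top J]/q$ is a convex combination of $CC^\top$, with weight $(M-1)/(S-1)$, and its block diagonal. For RSMDPs, $L^2=A+S\gamma^2$ and $\|C_s\|^2=A+\gamma^2$, so $L_M^2\le A+M\gamma^2$.

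## 3. Convergence Above the Threshold

### 3.1. Convergence Guarantee

The behavior of Algorithm 1 is governed by the margin

$$\rho=(2\omega+1)q-1 .$$

For $\mathrm{PDA}_{\rm block}$, the margin is positive exactly when $M>S/3$.

**Theorem 3.1.** *Suppose that either*

$$\rho\ge1\quad\text{and}\quad\nu\sigma L_M^2<\frac{2\rho}{\omega(1+\rho)},\tag{3}$$

*or*

$$0<\rho<1\quad\text{and}\quad\nu\sigma L^2<\frac{2\rho}{\omega(1+\rho)+(1-\rho)(1/q+\omega^2-\omega)}.\tag{4}$$

*Then Algorithm 1 has the following properties on problem (2).*

*(i) It is mean-square stable, that is, $\sup_k\mathbb E|\zeta^k|^2<\infty$ and $\sum_k\mathbb E|\zeta^{k+1}-\zeta^k|^2<\infty$.*

*(ii) Almost surely, $\zeta^k$ converges to a saddle point.*

*(iii) For every feasible $\zeta^\circ$, $\mathbb E\operatorname{Gap}(\bar\zeta^K;\zeta^\circ)\le\mathcal O(1/K)$.*

*(iv) If $f$ and the $g_s$ are polyhedral, as in RSMDPs, then almost surely the convergence is geometric and $\operatorname{Gap}(\bar\zeta^K;\zeta^\circ)\le\mathcal O(1/K)$ for every feasible $\zeta^\circ$. Here the rate and the constants may depend on the run.*

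The proof starts from an exact energy identity (Lemma A.1). When $f=0$, $g_s=0$ and $\nu=\sigma=1$, it says that a quadratic form $H$ changes in one iteration by

$$\mathbb EH'-H=\big((1-q)-2\omega q\big)|z|^2+\omega\big(\omega+\tfrac12\big)\,\mathbb E|C^\top Jz|^2,\tag{5}$$

where $z$ is the dual step that a full update would take. The first coefficient equals $-\rho$.

For general $f$ and $g_s$, the analysis produces one further term, which is $1-\rho$ times a Bregman distance of the dual step. This term is harmless when $\rho\ge1$. When $\rho<1$, we control it by a recursion that holds no matter how long a block has gone without an update (Lemma A.2).

### 3.2. Tightness of the Stepsizes

**Proposition 3.2.** *Let $f=0$, $g_s=0$ and $C=L\cdot I_S$ with $L>0$, so that $L_M=L$. Start from $x^0\ne0$ and $y^0=0$. If*

$$\nu\sigma L^2\ge\frac{2\rho}{\omega(1+\rho)},$$

*then Algorithm 1 is not mean-square stable. If the inequality is strict, which is always the case when $\rho\le0$, then $\mathbb E|\zeta^k|^2\to\infty$.*

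Thus condition (3) cannot be relaxed over the class (2). Table 1 lists the consequences for $\omega=1$. In particular, the rule $\nu\sigma L^2\le1$ of the deterministic method guarantees mean-square stability over this class exactly when $M>2S/3$.

*Table 1.* Behavior of $\mathrm{PDA}_{\rm block}$, with $q=M/S$.

| Sampling | Sufficient stepsize condition | Negative result |
|---|---|---|
| $q\ge 2/3$ | $\nu\sigma L_M^2<2-\frac{2}{3q}$ | The condition is tight |
| $1/3<q<2/3$ | $\nu\sigma L^2<\frac{6q-2}{3q+2/q-3}$ | Tight within a factor of 4 |
| $q\le1/3$ | None | No stepsizes are mean-square stable |
| $M\le(S-7)/3$ | None | Almost sure failure on an RSMDP |

Small samples can still be used if the extrapolation is increased. Choosing $\omega$ so that $\rho=1$ in Theorem 3.1 gives the following rule, at no extra cost per iteration.

**Corollary 3.3.** *Let $1\le M\le2S/3$ and $\omega=S/M-1/2$. If $\nu\sigma(A+M\gamma^2)<2M/(2S-M)$, then Algorithm 1 almost surely converges geometrically to a saddle point of (1).*

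## 4. Failure Below the Threshold

Proposition 3.2 does not settle the question for RSMDPs. Its example has no constraints, and growing second moments are compatible with almost sure convergence. The next result addresses both points.

**Theorem 4.1.** *Let $S\ge(2\omega+1)M+7$. There is a feasible RSMDP with $S$ states, $\gamma=1/4$, $w=\mathbf e$ and a unique optimal $u^\star$, for which the following holds. Fix any $u^0\in\mathcal U$ and any ratio $\sigma/\nu$, and let $y^0=0$. For all but countably many $\nu$ with $\nu\sigma\le1$, almost surely,*

*(i) $\operatorname{dist}(\zeta^k,\mathcal Z)$ does not tend to zero, and*

*(ii) $\limsup_{K}K\cdot\operatorname{Gap}(\bar\zeta^K;\zeta^\circ)=\infty$ for some feasible $\zeta^\circ$.*

Since $L\ge1$, the range $\nu\sigma\le 1$ includes all stepsizes with $\nu\sigma L^2\le1$. For $\omega=1$ and $M=2$, the theorem applies to every $S\ge13$. It does not conflict with the timings of Ruan et al. (2023), which concern random instances solved to 5% accuracy.

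### 4.1. Repulsion from the Saddle Point

When $\rho<0$, identity (5) gives the energy a positive drift. For this drift to prevail on almost every run, the fluctuations of the energy must be small. This happens when every mode of oscillation is spread over all blocks.

**Lemma 4.2.** *Let $n=S-1$ and $\rho<-6/n$. Let $J^k$ be the diagonal matrix indicating which of $n$ fixed states belong to $\mathcal S^k$. Let $R$ be an invertible $n\times n$ matrix such that*

- *its distinct singular values are linearly independent over $\mathbb Q$, and*
- *every spectral projector of $RR^\top$ has diagonal entries at most $2/n$.*

*Then there is $\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, and let $\xi^k=(x^k,y^k)$ be determined by $\mathcal S^0,\dots,\mathcal S^{k-1}$, with $\xi^0\neq0$ and*

$$x^{k+1}=x^k-\eta R^\top y^k,\qquad y^{k+1}=y^k+\eta J^kR\big(x^{k+1}+\omega(x^{k+1}-x^k)\big)+\delta^k,\tag{6}$$

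$$\sum_{k=i}^{l-1}|\delta^k|\le\eta_0\max_{i\le k\le l}|y^k|\qquad\text{for all }i<l.\tag{7}$$

*Then $\mathbb P(\xi^k\to0)=0$.*

The perturbations $\delta^k$ are needed because the dual solution of (1) is not unique. Many coordinates of $\theta^s$ do not appear in the objective, and they may keep touching their bounds arbitrarily close to optimality.

### 4.2. The Hard Instance

The states are $0,1,\dots,n$ and the actions are $1,\dots,A$, where $A$ is a large number fixed in the proof. Choose

$$\Lambda\in(2S,3S)\qquad\text{and}\qquad\varepsilon_1,\dots,\varepsilon_{\lfloor n/2\rfloor}\in\big(0,\tfrac1{4S}\big)$$

algebraically independent over $\mathbb Q$. Let $E$ be the symmetric circulant $n\times n$ matrix with eigenvalue $0$ on $\mathbf e$ and eigenvalue $\varepsilon_l$ on the Fourier modes $\pm l$. Its entries are smaller than $1/(4S)$ in absolute value.

- **Kernel.** Set $\hat p_{i,1,j}=1/S+E_{ij}$ for $i,j\ge1$. All other entries of $\hat p$ equal $1/S$.
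- **Rewards.** Put $\lambda_0^\star=S$ and $\lambda^\star_s=\Lambda$ for $s\ge1$. Set $r_{s,1}=\lambda_s^\star-\gamma n(\Lambda/S-1)>0$, and $r_{s,a}=0$ for $a\ge2$.
- **Initial distribution.** Set $d_0=(1-\gamma/2)\bar u$ and $d_s=(1-\gamma)\bar u$ for $s\ge1$, where $\bar u>0$ makes $d$ sum to one.
- **Target.** Let $u^\star_{s,1}=\bar u$ and $u^\star_{s,a}=0$ for $a\ge2$. Set $\tau=r^\top u^\star$.

The transition matrix of action 1 is doubly stochastic. Hence $u^\star$ satisfies the flow constraints at $p=\hat p$, and the target is attainable. Appendix A.2 shows that, near the saddle points of this instance, Algorithm 1 takes the form (6)–(7).

## 5. Conclusion and Future Work

Random dual updates solve RSMDPs without further modification when more than a third of the states are updated in each iteration. Slightly below that fraction they can fail, and smaller stepsizes do not help. Increasing the extrapolation weight moves the threshold and makes every sample size usable. Natural next steps are to find the exact stepsize range for $0<\rho<1$ and to quantify the error of the averaged iterates below the threshold.

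## A. Technical Results and Proofs

### A.1. Proofs of Results in Section 3

Replacing $(x,y,C)$ by $(x/\sqrt\nu,\,y/\sqrt\sigma,\,\sqrt{\nu\sigma}\,C)$, we may take both stepsizes equal to one. Let $h$ and $h_M$ denote the original values of $\nu\sigma L^2$ and $\nu\sigma L_M^2$. Put $t=\omega+\frac12$ and $\alpha=\omega-\frac12$, so that

$$t-\alpha=1,\qquad t^2-\alpha^2=2\omega,\qquad 2tq=1+\rho.$$

Fix a feasible reference point and translate it to the origin. Up to a constant,

$$\Phi(x,y)=F(x)+\langle Cx,y\rangle-G(y),$$

where $F$ and $G=\sum_sG_s$ are convex and vanish at zero. The gap with respect to the reference point is $F(x)+G(y)$. If the reference point is a saddle point, then $F,G\ge0$.

At iteration $k$, write $x^-=x^k$, $x=x^{k+1}$ and $y=y^k$, and define

$$v=x-x^-,\qquad \hat y=\operatorname{prox}_G\big(y+C(x+\omega v)\big),\qquad z=\hat y-y,$$

$$a=-v-C^\top y\in\partial F(x),\qquad b=C(x+\omega v)-z\in\partial G(\hat y).$$

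A prime denotes the same quantity one iteration later, so $y'=y+Jz$. In one-step relations, $\mathbb E$ is the expectation over $\mathcal S^k$ given the past. Finally, let

$$\Delta=v'-v,\qquad N=\mathbb E\big[|\Delta|^2+2\langle C^\top Jz,\Delta\rangle\big],$$

$$H=|x+\alpha v|^2+\frac{|y|^2}{q}+\frac t2\big(|a|^2-|C^\top y|^2\big).$$

**Lemma A.1.** *We have $\mathbb EH'-H=-\rho|z|^2-\omega tN+\mathbb EI_P+I_D$, where*

$$I_P=-2t\langle a',x'\rangle+2\alpha\langle a,x\rangle+t\langle a',v'\rangle-\alpha\langle a,v\rangle-2\omega t\langle a'-a,v'\rangle,$$

$$I_D=-2\langle b,\hat y\rangle+(1-\rho)\langle b,z\rangle.$$

*Proof.* Note that $x'+\alpha v'=x+tv'$ and $tv'-\alpha v=-ta'+\alpha a-C^\top y-tC^\top Jz$. The expected change in the first term of $H$ is therefore

$$-2t\,\mathbb E\langle a',x\rangle+2\alpha\langle a,x\rangle-2\langle Cx,y\rangle-(1+\rho)\langle Cx,z\rangle+t^2\mathbb E|v'|^2-\alpha^2|v|^2 .$$

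The expected change in the second term is

$$2\langle y,z\rangle+|z|^2=2\langle Cx,y\rangle-2\omega\langle a,v\rangle-2\omega|v|^2-2\langle b,y\rangle+|z|^2 .$$

The third term of $H$ equals $-t\langle a,v\rangle-\frac t2|v|^2$. Add the three changes. Substitute $x=x'-v'$ in $\langle a',x\rangle$ and $Cx=z+b-\omega Cv$ in $\langle Cx,z\rangle$. This gives

$$\begin{aligned}\mathbb EH'-H={}&-\rho|z|^2+\omega t\big(\mathbb E|v'|^2-|v|^2+2q\langle Cv,z\rangle\big)\\&+\mathbb E\big[I_P+2\omega t\langle a'-a,v'\rangle\big]+I_D .\end{aligned}$$

Since $|v'|^2-|v|^2=2\langle\Delta,v'\rangle-|\Delta|^2$ and $\Delta=-(a'-a)-C^\top Jz$, we have

$$\mathbb E|v'|^2-|v|^2+2q\langle Cv,z\rangle=-N-2\,\mathbb E\langle a'-a,v'\rangle.\tag{8}$$

The claim follows. □

When $F=G=0$, we have $a=b=0$ and $N=-\mathbb E|C^\top Jz|^2$, which gives (5). For the general case, define the Bregman distances

$$D_s=G_s(y_s)-G_s(\hat y_s)+\langle b_s,z_s\rangle\ge0,\qquad D=\sum_sD_s.$$

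**Lemma A.2.** *The quantity $W=D+\frac12|z|^2-\langle Cv,z\rangle+\frac1{2q}|v|^2$ satisfies*

$$\mathbb EW'-W\le-qD+\omega\,\mathbb E\langle C\Delta,z\rangle+\frac{\omega^2h}{2}\mathbb E|\Delta|^2-\frac N{2q}.$$

*Proof.* For each block, $G_s(\hat y_s')\ge G_s(\hat y_s)+\langle b_s,\hat y'_s-\hat y_s\rangle$. If $s$ is sampled, then $y_s'=\hat y_s$, and this inequality gives $D_s'\le\langle b'_s-b_s,z'_s\rangle$. Otherwise $y'_s=y_s$, and it gives $D_s'\le D_s+\langle b'_s-b_s,z'_s\rangle$. Hence

$$\mathbb ED'\le(1-q)D+\mathbb E\langle b'-b,z'\rangle.$$

From $b'-b=C(v'+\omega\Delta)-(z'-z)$ we obtain

$$\langle b'-b,z'\rangle=\langle Cv',z'\rangle-\tfrac12\big(|z'|^2-|z|^2\big)+\omega\langle C\Delta,z'\rangle-\tfrac12|z'-z|^2 .$$

By Young's inequality, the last two terms sum to at most $\omega\langle C\Delta,z\rangle+\frac12\omega^2h|\Delta|^2$. Now add (8) divided by $2q$, and use the monotonicity inequality $\langle a'-a,v'\rangle\ge0$. □

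**Lemma A.3.** *Assume (3) or (4). Let $\mu=\max\{1-\rho,0\}/q$ and*

$$P=2\alpha\langle a,x\rangle+(2-t)F(x)+\alpha F(x^-),\qquad V_1=H+P+2tG(y)+\mu W.$$

*There is $\epsilon>0$, independent of the reference point, such that*

$$\mathbb EV_1'\le V_1-2\big(F(x)+G(y)\big)-\epsilon\big(|z|^2+\mathbb E|\Delta|^2\big),\tag{9}$$

$$V_1\ge\epsilon\big(|x|^2+|v|^2+|y|^2\big)+tF(x)+\alpha F(x^-)+2tG(y).\tag{10}$$

*Proof.* Monotonicity and $2\omega\ge1$ give

$$t\langle a',v'\rangle-2\omega t\langle a'-a,v'\rangle\le t\langle a,v'\rangle\le t\big(F(x')-F(x)\big).$$

We also have $\langle a,v\rangle\ge F(x)-F(x^-)$ and $\langle a',x'\rangle\ge F(x')$. Together these yield $I_P+P'-P\le-2F(x)$.

On the dual side, $\langle b,\hat y\rangle\ge G(\hat y)$ gives

$$I_D\le-2G(y)-(1+\rho)\big(G(\hat y)-G(y)\big)+(1-\rho)D.$$

Moreover, $2t(\mathbb EG(y')-G(y))=(1+\rho)(G(\hat y)-G(y))$. By Lemma A.1,

$$\mathbb EV_1'-V_1+2\big(F(x)+G(y)\big)\le-\rho|z|^2-\omega tN+(1-\rho)D+\mu(\mathbb EW'-W).\tag{11}$$

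*Case (3).* Here $\mu=0$ and $(1-\rho)D\le0$. Completing the square in $N$ bounds the right-hand side of (11) by

$$-\big(\rho-\tfrac12\omega(1+\rho)h_M\big)|z|^2-\omega t\,\mathbb E|\Delta+C^\top Jz|^2 .$$

The coefficient in parentheses is positive, and (9) follows.

*Case (4).* Put $c=\omega(1+\rho)+\mu$ and $\kappa=(1-\rho)\omega$, so that $c-\kappa=2\omega\rho+\mu$. The denominator in (4) equals $\chi=c-\kappa+(1-\rho)\omega^2$. Since $h\chi<2\rho$ and $\chi\ge2\omega\rho$, we have $\omega h<1$. By Lemma A.2, the right-hand side of (11) is at most

$$-\rho|z|^2-\frac{\kappa(1-\omega h)}{2q}\mathbb E|\Delta|^2-\frac1{2q}\mathbb E\Big[(c-\kappa)|\Delta|^2+2\big\langle\Delta,C^\top(cJz-\kappa z)\big\rangle\Big].$$

Completing the square bounds the last term by

$$\frac{h\,\mathbb E|cJz-\kappa z|^2}{2q(c-\kappa)}=\frac h2\Big(c-\kappa+\frac{(1-q)\kappa^2}{q(c-\kappa)}\Big)|z|^2\le\frac{h\chi}2|z|^2,$$

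where we used $q(c-\kappa)\ge1-\rho$. This proves (9).

*The lower bound.* In both cases $h_M<2\rho/(\omega(1+\rho))$. Since $qh\le h_M$ and $\rho\le2\omega q$,

$$\frac{tqh}2\le\frac{th_M}{2}<\frac{\rho}{2\omega q}\le1.$$

So $H$ dominates a positive multiple of $|x+\alpha v|^2+|a|^2+|y|^2$, and hence of $|x|^2+|v|^2+|y|^2$. Next, $\langle a,x\rangle\ge F(x)$ gives $P\ge tF(x)+\alpha F(x^-)$. Finally, if $\mu>0$, then $h<1/\omega\le1/q$, and so $W\ge0$. □

**Lemma A.4.** *Assume (3) or (4), and let the reference point be a saddle point. Put $T=F(x)+F(x^-)+G(y)$ and $B=|x|^2+|v|^2+|y|^2+T$. There are a function $V$ of $(x^-,y)$ and a constant $c_0>0$, with $c_0$ independent of the saddle point, such that*

$$c_0B\le V\le B/c_0,\qquad\mathbb EV'\le V-c_0\big(|v|^2+|z|^2+T\big).$$

*Proof.* Let $\Gamma=F(x)+\langle Cx,y\rangle-G(y)$. Replacing $y$ by $y'$ changes $\Gamma$ in expectation by $q(|z|^2+D-\omega\langle Cv,z\rangle)$. Then replacing $x$ by $x'$ changes it by at most $\langle a'+C^\top y',v'\rangle=-|v'|^2$.

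Add Lemma A.2, so that $D$ cancels. Using $|v'|^2\ge\frac12|v|^2-|\Delta|^2$ and Young's inequality, we get

$$\mathbb E(W'+\Gamma')-(W+\Gamma)\le-\tfrac14|v|^2+\mathcal O\big(|z|^2+\mathbb E|\Delta|^2\big).$$

Since $\operatorname{prox}_G$ is nonexpansive and fixes zero, $|a|^2$, $|b|^2$ and $|z|^2$ are $\mathcal O(B)$. Also $0\le D\le G(y)+|b||z|$. Hence $V_1$, $|W|$ and $|\Gamma|$ are $\mathcal O(B)$. By Lemma A.3, the function $V=V_1+F(x^-)+\epsilon'(W+\Gamma)$ has the stated properties for small $\epsilon'>0$. □

**Proof of Theorem 3.1.** (*i*) Take expectations in Lemma A.4 and sum over $k$.

(*ii*) We use the separability argument of Combettes & Pesquet (2015). Fix a countable dense subset of $\mathcal Z$. Almost surely, the iterates are bounded and $v,z\to0$. Also almost surely, for every reference point in this subset, $T\to0$ and the supermartingale $V$ converges.

By continuity of the proximal maps, any cluster point $\tilde\zeta$ is a saddle point. For $\zeta^\circ$ in the dense subset, evaluating $\lim V$ along a subsequence that tends to $\tilde\zeta$ gives

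$$c_0\limsup_k|\zeta^k-\zeta^\circ|^2\le\lim V\le|\tilde\zeta-\zeta^\circ|^2/c_0.$$

Letting $\zeta^\circ\to\tilde\zeta$ shows that $\zeta^k\to\tilde\zeta$.

(*iii*) Take $\zeta^\circ$ as the reference point. Sum (9) over $k=0,\dots,K-1$ and apply (10) at iteration $K$. This gives

$$2\sum_{k=1}^K\mathbb E\big[F(x^k)+G(y^k)\big]\le V_1|_{k=0}-2G(y^0)-\mathbb E\big[tF(x^{K+1})+\alpha F(x^K)+2\alpha G(y^K)\big].$$

The functions $F$ and $G$ have affine minorants, so by (*i*) the right-hand side is bounded above. Convexity completes the proof.

(*iv*) The map $(x^-,y)\mapsto(v,z)$ is continuous and piecewise affine, with zero set $\mathcal Z$. On bounded sets, such a map bounds the distance to its zero set up to a constant (Robinson, 1981). Let $\varrho^2=|v|^2+|z|^2$, and let $\zeta_1$ be the saddle point nearest to $\zeta^k$. While $\zeta^k$ lies in a fixed ball, we then have $|\zeta^k-\zeta_1|=\mathcal O(\varrho)$.

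Write $V(\zeta)$ and $T(\zeta)$ to show the dependence on the reference point $\zeta\in\mathcal Z$, and let $V_*=\inf_\zeta V(\zeta)$. The function $\operatorname{Gap}(\cdot\,;\zeta_1)-\operatorname{Gap}(\cdot\,;\zeta)$ is affine with slope $\mathcal O(|\zeta-\zeta_1|)$, and its primal and dual parts both vanish at $\zeta_1$. Hence

$$T(\zeta_1)\le T(\zeta)+\mathcal O(\varrho|\zeta-\zeta_1|).$$

Since $|\zeta-\zeta_1|\le2|\zeta-\zeta^k|=\mathcal O(\sqrt{V(\zeta)})$, it follows that

$$V_*\le V(\zeta_1)=\mathcal O\Big(\varrho^2+T(\zeta)+\varrho\sqrt{V(\zeta)}\Big).$$

Thus $V_*=\mathcal O(\varrho^2+T(\zeta))$ whenever $V(\zeta)\le2V_*$. Apply Lemma A.4 and let $V(\zeta)\downarrow V_*$. We obtain $\mathbb EV_*'\le(1-c_1)V_*$, where $c_1>0$ depends on the ball. (If $V_*=0$, the iteration is already at a saddle point.)

By Markov's inequality and the Borel–Cantelli lemma, $V_*$ decays geometrically on almost every run that stays in the ball. Almost every run stays in some ball of integer radius. The steps are $\mathcal O(\sqrt{V_*})$, so $\zeta^k$ converges geometrically. Then $\bar\zeta^K$ is within $\mathcal O(1/K)$ of a saddle point. The gap bound follows because polyhedral functions are Lipschitz on their domains. □

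**Proof of Proposition 3.2.** By (5), $\mathbb EH'-H=(\frac12\omega(1+\rho)h-\rho)|z|^2\ge0$. Initially $H=|x^0|^2>0$.

Suppose that $\sum_k\mathbb E|z|^2<\infty$. Then $(1+\omega)x^{k+1}-\omega x^k\to0$ in mean square. This forces $x^k\to0$, and hence $y^k=(x^k-x^{k+1})/\sqrt h\to0$. So $\mathbb EH\to0$, a contradiction. Therefore

$$\sum_k\mathbb E|y^{k+1}-y^k|^2=q\sum_k\mathbb E|z|^2=\infty.$$

If the coefficient of $|z|^2$ is positive, then $\mathbb EH\to\infty$, and so $\mathbb E|\zeta^k|^2\to\infty$. □

### A.2. Proofs of Results in Section 4

**Proof of Lemma 4.2.** We combine two classical devices: a negative power of the energy (Khasminskii, 2012) and a corrector obtained by averaging (Kushner, 1984). Choose $\beta>0$ with $\rho+6(1+\beta)/n<0$.

*Step 1: one unperturbed iteration.* Let $\xi'$ be the image of $\xi=(x,y)$ under (6) with $\delta^k=0$. With $C=\eta R$, the energy in (5) is

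$$H_\eta(\xi)=\big|x-(\omega+\tfrac12)\eta R^\top y\big|^2+|y|^2/q-\tfrac12(\omega+\tfrac12)\eta^2|R^\top y|^2 .$$

Uniformly on the unit sphere, (5) and a direct expansion give

$$\mathbb EH_\eta(\xi')-H_\eta(\xi)=-\rho\eta^2|Rx|^2+\mathcal O(\eta^3),$$

$$H_\eta(\xi')-H_\eta(\xi)=\frac{2\eta}{q}\langle y,(J-qI)Rx\rangle+\mathcal O(\eta^2).$$

Under sampling without replacement, the variance of $\sum_{s\in\mathcal S^k}c_s$ is at most $q(1-q)\frac{S}{S-1}\sum_sc_s^2\le q\sum_sc_s^2$. Taylor's formula therefore yields

$$\mathbb EH_\eta(\xi')^{-\beta}-H_\eta(\xi)^{-\beta}\le\beta\eta^2\psi(\xi)+\mathcal O(\eta^3),\tag{12}$$

where $H_0=|x|^2+|y|^2/q$ and

$$\psi=H_0^{-\beta-2}\Big(\rho H_0|Rx|^2+\frac{2(1+\beta)}q\sum_sy_s^2(Rx)_s^2\Big).$$

*Step 2: averaging.* The flow $\dot x=-R^\top y$, $\dot y=qRx$ conserves $H_0$. Let $\mathcal M$ denote the long-run time average along an orbit. The derivative of $\langle R^{-1}y,x\rangle$ is $q|x|^2-|y|^2$, so

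$$\mathcal M|x|^2=H_0/2,\qquad\mathcal M|y|^2=qH_0/2.$$

Since $\ddot y=-qRR^\top y$, the vector $y$ is a sum of oscillations with distinct frequencies, one in each eigenspace of $RR^\top$. The bound on the projectors gives

$$\mathcal My_s^2\le\tfrac2n\,\mathcal M|y|^2=qH_0/n.$$

A sum $g$ of sinusoids with rationally independent frequencies and amplitudes $A_l$ satisfies

$$\mathcal Mg^4=\tfrac38\sum_lA_l^4+\tfrac32\sum_{l<l'}A_l^2A_{l'}^2\le3(\mathcal Mg^2)^2.$$

Apply this to $y_s$ and $(Rx)_s$. The Cauchy–Schwarz inequality then gives $\sum_s\mathcal M[y_s^2(Rx)_s^2]\le(3qH_0/n)\,\mathcal M|Rx|^2$. Hence

$$\mathcal M\psi\le H_0^{-\beta-1}\big(\rho+6(1+\beta)/n\big)\mathcal M|Rx|^2,$$

which is negative and bounded away from zero for initial points on the unit sphere.

Along these orbits, $\psi$ is a trigonometric polynomial with fixed frequencies and bounded coefficients. So there are $t_0,c>0$ such that $\frac1{t_0}\int_0^{t_0}\psi(\xi(t))\,dt\le-c$ whenever $|\xi(0)|=1$. Here $t$ denotes time along the flow.

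*Step 3: the corrector.* Define

$$\Psi(\xi)=\int_0^{t_0}(1-t/t_0)\,\psi(\xi(t))\,dt,\qquad \xi(0)=\xi.$$

Its derivative along the flow is $-\psi+\frac1{t_0}\int_0^{t_0}\psi(\xi(t))\,dt$. On the unit sphere, $\xi'-\xi=\mathcal O(\eta)$ and $\mathbb E\xi'-\xi=\eta(-R^\top y,qRx)+\mathcal O(\eta^2)$. Thus

$$\mathbb E\Psi(\xi')-\Psi(\xi)\le\eta(-\psi(\xi)-c)+\mathcal O(\eta^2).$$

Let $U=H_\eta^{-\beta}+\beta\eta\Psi$. Together with (12), this shows that $\mathbb EU(\xi')\le U(\xi)$ for all small $\eta$. The function $U$ is homogeneous of degree $-2\beta$, so the inequality holds for every $\xi\ne0$. Moreover, $U$ is positive, and $U$, $1/U$ and $\nabla U$ are bounded on the unit sphere, uniformly in small $\eta$.

*Step 4: perturbations.* By (6) and (7), $|\delta^k|$ and $|\xi^{k+1}-\xi^k|$ are $\mathcal O(\eta_0)|\xi^k|$. For small $\eta_0$, therefore, $\xi^k$ never vanishes.

Put $k_0=0$. Let $k_{i+1}$ be the first $k>k_i$ at which $U(\xi^k)/U(\xi^{k_i})\notin(\frac14,4)$, and let $Y_i$ be that ratio. Set $Y_i=0$ if there is no such $k$. Between $k_i$ and $k_{i+1}$, the norm $|\xi^k|$ stays within constant factors of $|\xi^{k_i}|$. By (7),

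$$\sum_{k_i\le k<k_{i+1}}\big|U(\xi^{k+1})-U\big(\xi^{k+1}-(0,\delta^k)\big)\big|\le\mathcal O(\eta_0)\,U(\xi^{k_i})\le\tfrac12U(\xi^{k_i})$$

for small $\eta_0$. Conditionally on the history up to $k_i$, optional stopping and Fatou's lemma give $\mathbb EY_i\le\frac32$.

For $Y\ge0$ outside $(\frac14,4)$ we have $\sqrt Y\le\frac25(1+Y)$, so $\mathbb E\sqrt{Y_i}\le1$. Thus $U(\xi^{k_i})^{1/2}\mathbf 1\{k_i<\infty\}$ is a nonnegative supermartingale in $i$, and it is almost surely bounded. If $\xi^k\to0$, then every $k_i$ is finite and this sequence is unbounded. □

**Proof of Theorem 4.1.** We use the instance of Section 4.2. Since $S\ge10$, we have $\rho\le-7/S<-6/n$.

*Step 1: the saddle points.* At $u^\star$, the term of (1) for a block $s\ge1$ equals

$$\gamma\bar u\sum_i\big(\lambda_s\hat p_{i,1,s}-\theta^s_{i,1,s}\big).$$

It is maximized over $\mathcal V(1)$ exactly on the face

$$\mathcal V_s^\circ=\{(\lambda,\theta)\in\mathcal V(1):\ \theta_{i,1,s}=\lambda\hat p_{i,1,s}-1\ \ \forall i\}.$$

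The term for block $0$ equals $\frac12\gamma\bar u\sum_i[(\lambda_0/S-\theta^0_{i,1,0})-\theta^0_{i,1,0}]$. It is maximized exactly on the face $\mathcal V_0^\circ$ where $\lambda=S$ and $\theta_{i,1,0}=0$ for all $i$.

Let $\mathcal Y^\circ=\prod_s\mathcal V_s^\circ$ and $\mathcal Y^\star=\{y\in\mathcal Y^\circ:\lambda_s=\lambda^\star_s\ \forall s\}$. The set $\mathcal Y^\star$ is compact. It is nonempty because $\lambda_s^\star\hat p_{i,1,s}\ge1$: start from $\theta^s=\lambda_s^\star\hat p$, and in each row $(i,1)$ move one unit from entry $s$ to another entry.

For $y\in\mathcal Y^\star$, the coefficient of $u_{i,a}$ in (1) is $\lambda_i^\star-\gamma\sum_s\theta^s_{i,a,s}$. For $a=1$ it equals $r_{i,1}$. For $a\ge2$ it is positive, because $\theta^s_{i,a,s}<4$ and $\lambda_i^\star\ge S$. So $\Phi(\cdot,y)$ is minimized exactly on

$$\mathcal U^\circ=\{u\ge0:\ r^\top u=\tau,\ \ u_{i,a}=0\ \text{for }a\ge2\},$$

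which has $u^\star$ in its relative interior. Thus $\{u^\star\}\times\mathcal Y^\star\subseteq\mathcal Z\subseteq\mathcal U^\circ\times\mathcal Y^\circ$.

For $u$ in the affine hull of $\mathcal U^\circ$, put $x_i=u_{i,1}-\bar u$. Then $x$ ranges over the $n$-dimensional space $\mathcal X=\{x:\sum_ir_{i,1}x_i=0\}$. For $y\in\mathcal Y^\circ$ and $\lambda=(\lambda_1,\dots,\lambda_n)$, the objective of (1) equals

$$\text{const}+\langle Rx,\lambda-\Lambda\mathbf e\rangle,\qquad\text{where }(Rx)_s=x_s-\gamma\sum_i\hat p_{i,1,s}x_i\quad(s\ge1).\tag{13}$$

If $Rx=0$, a Neumann series shows that $(x_1,\dots,x_n)$ is $x_0$ times a nonnegative vector. Since every $r_{i,1}$ is positive, $x\in\mathcal X$ then forces $x=0$. So $R:\mathcal X\to\mathbb R^n$ is invertible. In (13), $x$ varies freely near $0$ and $\lambda$ varies freely near $\Lambda\mathbf e$. Therefore $\mathcal Z=\{u^\star\}\times\mathcal Y^\star$.

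*Step 2: the spectrum.* For $\mu\perp\mathbf e$, we have $R^\top\mu=(0,(I-\gamma E)\mu)$ and $RR^\top\mu=(I-\gamma E)^2\mu$. The remaining eigenvector of $RR^\top$ is $\mathbf e$. Its eigenvalue $\varphi^2>0$ does not involve $E$ and lies in $\mathbb Q(\Lambda)$.

By algebraic independence, the singular values $\varphi$ and $1-\gamma\varepsilon_l$ are linearly independent over $\mathbb Q$. The spectral projectors are circulant and have rank at most two, so their diagonal entries are at most $2/n$. Lemma 4.2 therefore applies. Neither $R$ nor $\eta_0$ depends on $A$.

*Step 3: identification of the faces.* On a polyhedron, every maximizer of a sufficiently small perturbation of a linear function also maximizes the original function. This holds because there are finitely many normal cones and they are closed (cf. Burke & Moré, 1994).

Each update of Algorithm 1 is a projection, and a projected point maximizes the linear function given by the projection residual. As $\zeta^k$ approaches $\mathcal Z$, these residuals approach vectors that expose $\mathcal U^\circ$ and the faces $\mathcal V_s^\circ$. By compactness, there is a neighborhood $\mathcal N$ of $\mathcal Z$ such that, whenever $\zeta^k\in\mathcal N$:

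- $u^{k+1}$ lies in the relative interior of $\mathcal U^\circ$;
- every sampled block $s$ lands in $\mathcal V_s^\circ$;
- $\lambda^k$ and $\lambda^{k+1}$ are as close to $\Lambda\mathbf e$ as we require below.

Almost surely, each block is sampled infinitely often. So on almost every run with $\operatorname{dist}(\zeta^k,\mathcal Z)\to0$, the iterates eventually stay in $\mathcal N^\circ=\mathcal N\cap(\mathcal U^\circ\times\mathcal Y^\circ)$.

*Step 4: the iteration on $\mathcal N^\circ$.* By (13), the primal update is

$$x^{k+1}=x^k-\nu R^\top(\lambda^k-\Lambda\mathbf e).$$

Fix $s\ge1$. For $\lambda_s$ near $\Lambda$, the constraint $\theta^s\ge0$ is redundant. The face $\mathcal V_s^\circ$ is then described by $\theta^s\in\lambda_s\hat p+\mathcal Q$, where

$$\mathcal Q=\Big\{o:\ \|o\|_\infty\le1,\ \ \textstyle\sum_jo_{i,a,j}=0\ \ \forall(i,a),\ \ o_{i,1,s}=-1\ \ \forall i\Big\}.$$

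Let $p_\parallel$ be the orthogonal projection of $\hat p$ onto the direction space of $\mathcal Q$. Write

$$\theta^s=\lambda_s(\hat p-p_\parallel)+\vartheta,\qquad\vartheta\in\mathcal Q+\lambda_sp_\parallel.$$

In these coordinates, the squared length of a step is $m(\lambda_s'-\lambda_s)^2+|\vartheta'-\vartheta|^2$, where $m=1+|\hat p-p_\parallel|^2$. The rows of $\hat p$ with $a\ge2$ are uniform, so $p_\parallel$ vanishes on them and $m\ge A$. By cyclic symmetry, $m$ does not depend on $s$.

Suppose that $s$ is sampled, and let $\tilde x=x^{k+1}+\omega(x^{k+1}-x^k)$. Optimality of the update in $\vartheta$ shows that $\vartheta^{k+1}$ is the projection of $\vartheta^k$ onto $\mathcal Q+\lambda_s^{k+1}p_\parallel$. Optimality along the two-sided feasible direction $(1,p_\parallel)$ gives

$$\lambda_s^{k+1}=\lambda_s^k+\frac\sigma m(R\tilde x)_s-\frac1m\langle p_\parallel,\vartheta^{k+1}-\vartheta^k\rangle.\tag{14}$$

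We bound the last term by the interior-ball estimate for Moreau's sweeping process (see Monteiro Marques, 1993). The set $\mathcal Q$ is a product over rows, so only the rows of $\vartheta$ with $a=1$ move. Restricted to these rows, $\mathcal Q$ and $p_\parallel$ do not depend on $A$. Let the restricted set have diameter $\varrho_1$ and contain a ball of radius $\varrho_0$ in its affine hull.

Consider consecutive iterations $i\le k<l$ that start in $\mathcal N^\circ$, and put

$$\varrho=|p_\parallel|\max_{i\le k\le l}|\lambda_s^k-\lambda_s^i|.$$

If $\varrho=0$, then $\vartheta$ does not move. Otherwise, by the choice of $\mathcal N$, we may assume $2\varrho\le\varrho_0$. By convexity, $\mathcal Q+\lambda_s^ip_\parallel$ contains a ball of radius $2\varrho$ whose center $o$ satisfies $|o-\vartheta^i|\le2\varrho\varrho_1/\varrho_0$. Every set $\mathcal Q+\lambda_s^kp_\parallel$ with $i\le k\le l$ then contains the ball of radius $\varrho$ around $o$. Testing the projection inequality on this ball gives

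$$2\varrho\,|\vartheta^{k+1}-\vartheta^k|\le|\vartheta^k-o|^2-|\vartheta^{k+1}-o|^2.$$

Summing over $k$, we obtain

$$\sum_{k=i}^{l-1}|\vartheta^{k+1}-\vartheta^k|\le2\varrho\,(\varrho_1/\varrho_0)^2 .$$

So the last terms in (14), summed in absolute value over these iterations and over all blocks, total at most $(c_2/A)\max_{i\le k\le l}|\lambda^k-\Lambda\mathbf e|$. The constant $c_2$ does not depend on $A$, $\nu$ or $\sigma$.

Now fix $A\ge\max\{c_2/\eta_0,\ \eta_0^{-2}\}$. While the iterates remain in $\mathcal N^\circ$, the rescaled sequence

$$\xi^k=\big(x^k/\sqrt\nu,\ \sqrt{m/\sigma}\,(\lambda^k-\Lambda\mathbf e)\big)$$

satisfies (6) and (7) with $\eta=\sqrt{\nu\sigma/m}\le\eta_0$.

Start this sequence at any fixed time at which the iterate is in $\mathcal N^\circ$. If the iterates later leave $\mathcal N^\circ$, continue it by (6) with $\delta^k=0$. Apply Lemma 4.2 and take a union over the starting times. We conclude that, almost surely, $\operatorname{dist}(\zeta^k,\mathcal Z)\to0$ can occur only if $\lambda_1^k=\Lambda$ exactly for some $k$.

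*Step 5: exact hits.* The projection of a point onto a polyhedron equals its projection onto the affine hull of some face. Fix the samples and the faces used up to iteration $k$. Because $\sigma/\nu$ is fixed, $\lambda_1^k$ is then a polynomial in $\nu$.

The value of this polynomial at $\nu=0$ is obtained from $y^0=0$ by projections onto affine hulls of faces of $\mathcal V(1)$. It therefore lies in the field generated by the entries of $\hat p$, and this field does not contain $\Lambda$. Hence the polynomial equals $\Lambda$ for only finitely many $\nu$. There are countably many choices of $k$, samples and faces, which proves (*i*).

*Step 6: the averaged iterates.* Fix $\zeta^\star\in\mathcal Z$. Let $\mathcal T$ be the finite set consisting of $\zeta^\star$, the vertices of the feasible polyhedron, and $\zeta^\star$ plus one generator of each extreme ray. The gap is affine in each argument, and $\operatorname{Gap}(\cdot\,;\zeta^\star)\ge0$. So a feasible $\zeta$ is a saddle point exactly when $\operatorname{Gap}(\zeta;\zeta^\circ)\le0$ for all $\zeta^\circ\in\mathcal T$.

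Consider a run on which (*ii*) fails. By Hoffman's (1952) bound, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $K\cdot\operatorname{dist}(\bar\zeta^K,\mathcal Z)$ is bounded. The three sequences

$$u^k-u^\star,\qquad\lambda^k-\Lambda\mathbf e,\qquad\operatorname{Gap}(\zeta^k;\zeta^\star)$$

therefore have bounded partial sums.

The third sequence is nonnegative, so it tends to zero. By Hoffman's bound again, $\operatorname{dist}(\zeta^k,\mathcal U^\circ\times\mathcal Y^\circ)\to0$.

Next, suppose that $|\lambda_s^k-\Lambda|\ge\epsilon$ infinitely often, for some $s\ge1$ and $\epsilon>0$. At each such time, block $s$ goes unsampled for the next $l$ iterations with conditional probability $(1-q)^l>0$. By the conditional Borel–Cantelli lemma, this almost surely happens for every $l$. The partial sums of $\lambda_s^k-\Lambda$ are then unbounded, a contradiction. So $\lambda^k\to\Lambda\mathbf e$ almost surely on these runs, and $\operatorname{dist}(y^k,\mathcal Y^\star)\to0$.

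Finally, the primal update is Lipschitz, and it fixes every point of $\mathcal U^\circ$ when $y\in\mathcal Y^\star$. Hence $u^{k+1}-u^k\to0$. A sequence with vanishing increments and bounded partial sums tends to zero, so $u^k\to u^\star$. Thus $\operatorname{dist}(\zeta^k,\mathcal Z)\to0$, which has probability zero by (*i*). □

## B. Limitations

For $\mathrm{PDA}_{\rm block}$, almost sure convergence on RSMDPs is left undecided when $3M\le S\le3M+6$. For $S/3<M<2S/3$, the stepsize bound is tight only within a factor of four. Tightness of stepsizes refers to mean-square stability over the class (2), not over RSMDPs alone.

Theorem 4.1 is a worst-case statement, and its instance has a large number of actions that we do not estimate. It rules out convergence of the iterates and the $\mathcal O(1/K)$ rate. It does not show that the averaged iterates keep a fixed positive error, or that the extracted policy is poor.

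We assume that the subproblems are solved exactly, and we do not analyze the finer variant $\mathrm{PDA}_{\rm block+}$ of Ruan et al. (2023). The paper contains no numerical experiments.
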